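# Worst-Case Depth of the Population TreeRank Tournament: A $K^{4/3}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TreeRank Tournament of Clémençon and Robbiano grows a ranking tree for $K$ ordered labels by letting bipartite splits compete on the volume under the ROC manifold (VUS). Its analysis rests on the claim that, when the class distributions are known, depth $J$ gives a sup norm error $O(4^{-J})$. We show that this claim fails and determine what replaces it. For continuous positive class densities on an interval, with strictly increasing likelihood ratios, the tournament on exact VUS increments reaches accuracy $\varepsilon$ at depth $O(K^{4/3}(\log K)^{2/3}\log(1/\varepsilon))$, plus a constant depending on the distribution. We construct smooth distributions for which a depth of order $K^{4/3}\log(1/\varepsilon)$ is necessary as $\varepsilon\to0$. Judging the same splits by their total AUC increment removes the factor depending on $K$. For $K=3$ and the closed-form score of the original article, the worst-case error over a uniformly smooth class is of exact order $J^{-2}$.

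**Keywords:** multipartite ranking, ROC manifold, recursive partitioning, chord rule, lower bounds

## 1. Introduction

In multipartite ranking, one seeks a scoring function that orders observations in agreement with a hidden label in $\{1,\dots,K\}$. Performance is described by the ROC manifold and summarized by the volume under it (Scurfield 1996; Clémençon, Robbiano and Vayatis 2013). For $K=2$, the TreeRank algorithm of Clémençon and Vayatis (2009) mimics an adaptive interpolation of the optimal ROC curve.

Clémençon and Robbiano (2015), referred to below as CR, extend this method to $K\ge3$. In every cell, each bipartite subproblem proposes a split, and a tournament retains the best one in the VUS sense. Their guarantee has two parts. Theorem 5.2 of CR compares the empirical tree with the population tree, which is built from the true distributions. Proposition 4.5 of CR states, for $K=3$, that the population tree of depth $J$ approximates the optimal ROC surface within $C4^{-J}$. The passage to larger $K$ is presented as routine.

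This article determines the approximation power of the population tree for continuous positive densities with strictly increasing likelihood ratios. When the tournament uses exact VUS increments, the worst-case decay of the sup norm error is
$$\exp\{-J/K^{4/3+o(1)}\},$$
up to a factor depending on the distribution. The lower bound comes from one smooth distribution for each $K$, and it persists when all pairs of labels compete. The closed-form score that CR give for $K=3$ is not the VUS increment, and we show that its worst-case error is only polynomial in $J$. Finally, no rule for choosing the winner makes their Proposition 4.5 true as stated. All results concern approximation error, so no sampling is involved.

Section 2 sets out the framework and recalls earlier work. Section 3 describes the tournaments, and Section 4 states the results. Proofs are collected in the Appendices.

## 2. Background and Preliminaries

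### 2.1. Multipartite Ranking

Under the monotone likelihood ratio condition of CR, the population tree only cuts along level sets of $\eta(x)=\mathbb E[Y\mid X=x]$. Replacing $X$ by the rank of $\eta(X)$, we may therefore work on $[0,1]$.

Let $\mathcal M_K$ be the set of families $F=(F_1,\dots,F_K)$ of class distributions on $[0,1]$ that have continuous positive densities $f_k$ and strictly increasing ratios $r_k=f_{k+1}/f_k$. The scoring function $s^*(x)=x$ is then optimal. We write $F_k$ for both the measure and its distribution function.

We call $F$ *smooth* if moreover $f_k\in C^1[0,1]$ and $r_k'>0$ on $(0,1)$. For $K=3$, a smooth family meets the hypotheses of Proposition 4.5 of CR. Indeed, the likelihood ratios are bounded, $\eta(X)$ has a density, and the optimal ROC surface has bounded second derivatives in the region where it is positive.

The symbols $c,C,\lesssim,\gtrsim,\asymp$ involve universal constants only. A subscript $F$ allows dependence on $F$, and hence on $K$.

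### 2.2. ROC Analysis

Let $s$ be constant on the cells of a partition of $[0,1]$ into intervals, and increasing from cell to cell. Breaking ties at random amounts to replacing $f_k$ by its cell averages $\bar f_k$, with distribution function $\bar F_k$. The region under the ROC manifold is
$$\mathcal R(s)=\{z\in[0,1]^K:\ z_k\le \bar F_k(u_k)-\bar F_k(u_{k-1})\text{ for all }k,\text{ for some }0=u_0\le\dots\le u_K=1\},$$
and
$$\mathrm{VUS}(s)=\int_{y_1<\dots<y_K}\prod_k\bar f_k(y_k)\,dy .$$
For $s^*$, the densities $f_k$ themselves are used. Let $d_\infty(s,s^*)$ be the Hausdorff distance between $\mathcal R(s)$ and $\mathcal R(s^*)$ for the sup norm, and let $d_1(s,s^*)=\mathrm{VUS}(s^*)-\mathrm{VUS}(s)$.

For a cell $I=[a,b]$ and $k<K$, put $\theta_k(I)=F_{k+1}(I)/F_k(I)$ and
$$G_k^I(t)=\int_a^t(\theta_k(I)-r_k)\,dF_k=\int_t^b(r_k-\theta_k(I))\,dF_k .$$
This is the gap between the optimal ROC curve of the pair $(k,k+1)$ and its chord over $I$. It is a concave function of $F_k(t)$ that vanishes at $a$ and $b$. Its maximum $e_k(I)$ is attained at the unique solution $t_k(I)$ of $r_k(t)=\theta_k(I)$.

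Cutting $I$ at $t$ subtracts a chord on each side:
$$G_k^{[a,t]}(y)=G_k^I(y)-G_k^I(t)\frac{F_k[a,y]}{F_k[a,t]},\qquad G_k^{[t,b]}(y)=G_k^I(y)-G_k^I(t)\frac{F_k[y,b]}{F_k[t,b]}. \tag{1}$$
In particular, $G_k^I$ and $e_k(I)$ decrease when $I$ shrinks.

**Lemma 2.1.** *Let $F\in\mathcal M_K$ satisfy $M^{-1}\le f_k\le M$, and let $e(s)$ be the maximum of $e_k(I)$ over all $k$ and all cells of $s$. Then*
$$e(s)/(1+M^2)\le d_\infty(s,s^*)\le(1+KM^2)\,e(s).$$
*For $K=3$, the vertical sup norm distance used by CR is also equivalent to $e(s)$, up to factors depending only on $M$.*

### 2.3. Bipartite Ranking and the Chord Rule

Cutting at $t_k(I)$ is the population step of TreeRank for the pair $(k,k+1)$. Its analysis by Clémençon and Vayatis (2009) also underlies later extensions, such as that of Clémençon and Vogel (2019).

In convex approximation, this step is known as the chord rule. Rote (1992) proves that it approximates one convex curve within $O(N^{-2})$ using $N$ points, when the interval to be refined is chosen adaptively. Daskalakis, Diakonikolas and Yannakakis (2016) determine its competitive ratio. Their lower bound uses curves on which the cuts are very unbalanced, a device that we use too.

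These works treat a single curve. In a tournament, $K-1$ curves compete for each cut. We know of no earlier bound on how the resulting rate depends on $K$.

## 3. The TreeRank Tournament Scheme

> **Population TreeRank Tournament**
>
> 1. (Initialization.) Start from the single cell $[0,1]$.
> 2. (Iterations.) At each depth $0,\dots,J-1$, visit all cells in any order. In a cell $I$, compute the *candidates* $t_1(I),\dots,t_{K-1}(I)$ and cut at one with the highest score.
> 3. (Output.) Return the scoring function $s_J$ defined by the $2^J$ cells.

We consider three scores.

- The **volume tournament** uses the increase in the VUS of the current scoring function. This is the criterion that CR describe, and extend to general $K$ in their Appendix A. Its *extended* version also admits the candidates of all pairs $k<l$, defined by $(f_l/f_k)(t)=F_l(I)/F_k(I)$.
- The **local tournament**, for $K=3$, uses the formula displayed in Sections 3 and 4 of CR:
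$$\tfrac12F_1[a,t]F_3[t,b]+\tfrac16\prod_kF_k[a,t]+\tfrac16\prod_kF_k[t,b]. \tag{2}$$
It ranks cuts as the VUS increment does at the root, but not in general.
- The **area tournament** uses the sum of the AUC increments of the pairs $(k,k+1)$.

## 4. Main Results

### 4.1. Rate bounds for the volume tournament

For smooth $F$, Lemma 2.1 shows that $2^J$ cells of equal length give an error $O_F(4^{-J})$, whatever the value of $K$. The tournament can be much slower.

**Theorem 4.1.** *Let $K\ge3$. The following assertions hold for the volume tournament and for its extended version.*

*(i) For every $F\in\mathcal M_K$ and all $J\ge1$,*
$$d_\infty(s_J,s^*)\le C_F\exp\Big(-\frac{cJ}{K^{4/3}(\log K)^{2/3}}\Big).$$

*(ii) There is a smooth $F\in\mathcal M_K$ such that, for all $J\ge1$,*
$$d_\infty(s_J,s^*)\ge c_F\exp\Big(-\frac{CJ}{K^{4/3}}\Big).$$

Here is an informal account of the exponent. Near the bottom of the ranking, the VUS weights the $k$-th pair by $y^{k-1}$. For $k$ of order $K$, this weight is concentrated near the right end of the cell. If all other candidates are at relative distance at least $\rho$ from that end, a cut of relative size about $\rho/K$ can beat them.

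A single pair supports such cuts only over a stretch of length about $\rho^2$. However, the weights drift against one another as the cell shrinks, so about $\sqrt{K\rho}$ pairs can take turns within a stretch of length $\rho$. They cover that stretch when $\rho=K^{-1/3}$. The cuts then have relative size $K^{-4/3}$.

### 4.2. Other ways of choosing the winner

**Theorem 4.2.** *Let $\mathcal S$ be the set of smooth $F\in\mathcal M_3$ with $1/2\le f_k\le2$ and $|f_k'|\le1$. For the local tournament and all $J\ge1$,*
$$\sup_{F\in\mathcal S}d_\infty(s_J,s^*)\asymp\sup_{F\in\mathcal S}d_1(s_J,s^*)\asymp J^{-2}.$$

The example behind Theorem 4.2 depends on $J$. The next result gives a fixed example that applies to every score. It also shows that the factor $K^{4/3}$ comes from the VUS criterion rather than from the candidates.

**Proposition 4.3.** *Let $K\ge3$.*

*(i) For each $0<q<(3-\sqrt5)/2=0.381\ldots$, there is a smooth $F\in\mathcal M_K$ such that $d_\infty(s_J,s^*)\ge c_Fq^J$ for all $J$, however the winners are chosen among the candidates of all pairs.*

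*(ii) For every $F\in\mathcal M_K$, the area tournament satisfies $d_\infty(s_J,s^*)\le C_Fe^{-cJ}$.*

Taking $q=1/3$ contradicts Proposition 4.5 of CR. Their argument needs the mesh to be $O(2^{-J})$. Their Lemma B.1 only gives some contraction factor below one, and it requires curvature bounded away from zero, which the proposition does not assume. Our examples have no uniform lower bound on the curvature.

## 5. Conclusion

Over $\mathcal M_K$, each additional digit of sup norm accuracy asymptotically costs the volume tournament $K^{4/3+o(1)}$ levels in the worst case. With the same candidates, the area tournament needs a bounded number of levels per digit. We leave open the factor $(\log K)^{2/3}$ between the two bounds of Theorem 4.1.

## Appendix A. VUS increments in the general case

Let $\tau_t$ be the hat function on $I=[a,b]$ that equals $1$ at $t$ and $0$ at $a$ and $b$. Let $\bar f_k$ and $\tilde f_k$ be the cell averages before and after cutting $I$ at $t$, and put $f_k^u=(1-u)\bar f_k+u\tilde f_k$. Define
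$$L_k^u(y)=\int_{y_1<\dots<y_k<y}\prod_{i\le k}f_i^u(y_i),\qquad R_k^u(y)=\int_{y<y_k<\dots<y_K}\prod_{i\ge k}f_i^u(y_i),$$
with $L_0^u=R_{K+1}^u=1$.

**Lemma A.1.** *The cut increases the VUS by*
$$\sum_{k<K}G_k^I(t)\int_I\tau_t\Psi_k,\qquad\text{where }\ \Psi_k=\bar f_k\int_0^1L_{k-1}^uR_{k+2}^u\,du .$$

*Proof.* We have $\tilde f_k-\bar f_k=\beta_k\tau_t'$, where $\beta_k=F_k[a,t]-(t-a)\bar f_k$. The derivative of the VUS in $u$ is therefore $\sum_k\beta_k\int_I\tau_t'L^u_{k-1}R^u_{k+1}$. Integrating by parts and regrouping gives
$$\sum_{k<K}\int_I\tau_t\,L^u_{k-1}R^u_{k+2}\,(\beta_kf^u_{k+1}-\beta_{k+1}f^u_k).$$
In the bracket the terms in $u$ cancel, leaving $\beta_k\bar f_{k+1}-\beta_{k+1}\bar f_k=\bar f_kG_k^I(t)$. Integrate over $u\in[0,1]$. ∎

The case $K=2$ shows that the score of the area tournament has the same form, with $\Psi_k=\bar f_k$.

## Appendix B. Technical proofs

### Proof of Lemma 2.1

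Fix $k$ and a cell $I=[a,b]$, and write $t=t_k(I)$, $\theta=\theta_k(I)$ and $d=d_\infty(s,s^*)$. The point with $z_k=F_k(t)$, $z_{k+1}=1-F_{k+1}(t)$ and all other coordinates zero lies in $\mathcal R(s^*)$. Hence some $v$ satisfies $\bar F_k(v)\ge F_k(t)-d$ and $\bar F_{k+1}(v)\le F_{k+1}(t)+d$.

The function $\theta F_k-F_{k+1}$ is unimodal and takes equal values at $a$ and $b$, so its interpolant $\theta\bar F_k-\bar F_{k+1}$ never exceeds that common value. Thus $e_k(I)\le(1+\theta)d\le(1+M^2)d$.

Conversely, take thresholds $u_k$. For $0<k<K$, choose $v_k$ in the cell of $u_k$ with $\bar F_k(v_k)=F_k(u_k)$, and put $v_0=0$, $v_K=1$. Then $\bar F_{k+1}(v_k)\le F_{k+1}(u_k)+e(s)$, so
$$\bar F_k(v_k)-\bar F_k(v_{k-1})\ge F_k[u_{k-1},u_k]-e(s).$$
In particular $v_{k-1}-v_k\le Me(s)$. Replacing the $v_k$ by their running maxima orders them, and costs at most $KM^2e(s)$ more in each coordinate.

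For $K=3$, the surface $(\bar F_2\circ\bar F_3^{-1}(1-\gamma)-\bar F_2\circ\bar F_1^{-1}(\alpha))_+$ is $M^2$-Lipschitz in each variable. The vertical distance is therefore at most $(1+2M^2)d$. Its restrictions to $\gamma=0$ and $\alpha=0$ show that it is at least $e(s)/M^2$. ∎

### Proof of Theorem 4.1(i)

We only use the fact that the winner scores at least as much as each $t_k$. The proof therefore covers the extended version too.

**Step 1: reduction to fixed weights.** By compactness and Lemma A.1, the winning cut of a cell of length at least $\ell$ gains an amount bounded below in terms of $F$ and $\ell$. Gains are nonnegative and sum to at most one. Hence the mesh tends to zero, uniformly in the order of visits and in the breaking of ties.

Consequently $\Psi_k/\psi_k^*\to1$ uniformly, where $\psi_k^*=f_kL_{k-1}R_{k+2}$ is computed with the true densities. The function $\psi_k^*$ is continuous and positive on $(0,1)$, and $\psi_k^*(y)\sim c_ky^{k-1}$ as $y\to0$, with $c_k>0$.

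Put $\xi=e^{-K^2}/(40K^2)$. We can choose $J_0=J_0(F)$ such that each $f_k$ varies by a factor at most $2$ on each cell of depth $J_0$, and each such cell is of one of three types:

- It lies in a fixed compact subset of $(0,1)$, and each $\psi_k:=\psi_k^*$ varies on it by a factor at most $3$.
- It lies near $0$, and we set $\psi_k(y):=c_ky^{k-1}$.
- It lies near $1$. Reversing both the interval and the labels reduces this to the second type.

We can also ensure that $|\Psi_k/\psi_k-1|\le\xi^{K+1}$ for every later cut inside the cell.

Fix a leaf of depth $J>J_0$ with $\max_ke_k=\varepsilon$. A *step* is the cut of one of its ancestors of depth at least $J_0$. At a step with cell $I=[a,b]$ and winner $t$, we drop $I$ from the notation and write
$$\ell=b-a,\qquad\gamma_k=G_k(t),\qquad\mu_k=\int_I\psi_k,\qquad w_k(y)=\int_I\tau_y\psi_k,$$
$$E_k=\mu_ke_k,\qquad E=\sum_kE_k,\qquad D(y)=\sum_kG_k(y)w_k(y),\qquad D=D(t).$$
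Then
$$(1-2\xi^{K+1})\max_kD(t_k)\le D\le\sum_k\mu_k\gamma_k\le E. \tag{B1}$$
Each $E_k$ decreases along the branch. Since $\ell\ge c_F\varepsilon$ and $\mu_k\ge c_F\ell^{K-1}$, every step satisfies
$$c_F\varepsilon^K\le E\le C_F. \tag{B2}$$

**Step 2: flat steps.** Call a step *flat* if every $\psi_k$ varies on $I$ by a factor at most $3$. All later steps are then flat, and $w_k\ge\mu_k/6$.

One half of $I$ contains candidates whose $E_k$ sum to at least $E/2$. Let $y$ be the one among them nearest to the midpoint. Concavity gives $G_k(y)\ge e_k/4$ for all these indices, so $D\gtrsim E$.

The potential $\sum_k\int_IG_k\psi_k$ is of order $E$, again by concavity. By (1), it falls by at least $D/2$ on passing to either child, so it contracts by a universal factor. By (B2), there are at most $CK\log(1/\varepsilon)+O_F(1)$ flat steps.

From now on, all steps are nonflat. Thus $\psi_k=c_ky^{k-1}$ and $\ell>b/K$. Since $\psi_k$ is nondecreasing, so is $w_k$, because triangular densities on $I$ are stochastically ordered by their mode.

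We also have $\mu_k\ge\psi_k(b)\ell/k$. Hence $[a+\ell/4,\,b-\ell/(4K)]$ carries at least half of $\mu_k$. Bounding $\tau_y$ from below on that interval, and then using (B1), yields
$$w_k(y)\ge\frac{\mu_k}{8}\min\Big\{1,\frac{\ell}{K(b-y)}\Big\},\qquad E\le9K^2D. \tag{B3}$$

**Step 3: few steps move the left endpoint.** We first assign to each step an *owner* $k$ such that
$$E_k\ge\xi^KE,\qquad \sup_{y\ge t}G_k(y)\le\gamma_k+16K^2\xi e_k. \tag{B4}$$
For some $1\le i\le K$, no ratio $E_k/E$ lies in $[\xi^{i+1},\xi^i)$. Among the indices with $E_k\ge\xi^iE$, take the one with the leftmost candidate. If $t_k\le t$, then (B4) is immediate. Otherwise, the terms of $D(\cdot)$ belonging to these indices all increase on $[t,t_k]$, so
$$2\xi^{K+1}E\ge D(t_k)-D\ge(e_k-\gamma_k)\frac{\mu_k}{8K}-K\xi^{i+1}E .$$
This gives (B4).

Now consider only the steps at which the branch moves to $[t,b]$ and the owner is a given $k$. Let $(I,t)$ and $(I',t')$ be two consecutive such steps, and let $b^\circ$ be the right endpoint at the last nonflat step. The intervals $[a,t']$ lie in $[0,b^\circ]$ and overlap at most twice. So at most $2K/\xi$ such pairs have $t'-a>\xi b^\circ/K$.

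For any other pair, $t'-a\le\xi|I'|$. Then (1) and (B4) give
$$G_k^{I'}(t')\le G_k^{[t,b]}(t')\le(16K^2+2)\,\xi\, e_k(I).$$
On the other hand, $G_k^{I'}(t')\ge e_k(I')/2$. This follows from (B4) if $t_k(I')>t'$, and from concavity otherwise. Hence $e_k(I')\le e^{-K^2}e_k(I)$.

By (B2) and (B4), this happens at most $K^{-1}\log(1/\varepsilon)+O_F(1)$ times for each $k$. The left endpoint therefore moves in at most $\log(1/\varepsilon)+O_F(1)$ nonflat steps.

Divide the other nonflat steps into *stages*. A stage is a maximal run of consecutive steps that move the right endpoint and whose lengths lie in one dyadic range $(\ell_0/2,\ell_0]$. There are at most $C\log(1/\varepsilon)+O_F(1)$ stages. We shall prove that a stage during which $\log E$ falls by $\delta$ has at most
$$CK^{4/3}(\log K)^{2/3}+C\delta\log^2K \tag{B5}$$
steps. Summing over stages and using (B2) then gives
$$J\le CK^{4/3}(\log K)^{2/3}\log(1/\varepsilon)+O_F(1),$$
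and Lemma 2.1 concludes.

Fix a stage and put $h=\ell_0/(16K)$. During the stage $a$ is constant, while $b$, $\theta_k$ and $t_k$ decrease. Call $k$ *active* at a step if $E_k\ge D/(2K)$, and *close* if $b-t_k<h$. The inactive indices have $\sum E_k\le D/2$.

**Step 4: a candidate that matters cannot stay near the endpoint for long.**

**Lemma B.1.** *Let $S$ be a set of steps of the stage at which $b-t_k\le2h$, for a fixed $k$. Suppose that $k$ is active at the last step of $S$ or at a later step. Let $\delta'$ be the fall of $\log E$ from the first step of $S$ to that active step. Then $|S|\lesssim(\log K+\delta')\log K$.*

*Proof.* Divide $S$ greedily into blocks. A block starts at a step where $t_k=p$, say, and contains the following steps of $S$ for as long as $b>p$.

At any step of the block, the current candidate $y=t_k\le p$ gives $D\gtrsim\sum_i\mu_iG_i(y)$, by (B1) and (B3). From that step on, every cut of the block except the last lies to the right of $y$. By (1), each of these cuts lowers $G_i(y)$ by at least $c\gamma_i$. The sum of $D$ over these cuts is therefore at most a constant times the current $D$. These tail sums thus decay geometrically. By (B1) and (B3), the size of the block is at most a constant times the sum of $\log K$ and the fall of $\log E$ within it.

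Let $I$ and $I'=[a,b']$ be the first cells of two consecutive blocks. Then $r_k\le\theta_k(I)$ on $I'$, so
$$e_k(I')\le F_k[t_k(I'),b']\,\big(\theta_k(I)-\theta_k(I')\big)=\frac{F_k[t_k(I'),b']}{F_k(I')}\,G_k^I(b')\le\frac{e_k(I)}2 .$$
At the active step, $E_k\ge E/(18K^3)$. Hence there are $O(\log K+\delta')$ blocks. ∎

Cover the range of $b$ by $O(K)$ windows of length $h$. In each window, take the last step that has an active close index $k$. At all earlier steps of the window, $b-t_k\le2h$. By Lemma B.1, the stage has $O(K\log^2K+\delta\log K)$ steps with an active close index.

At each remaining step, let $y$ be the rightmost candidate $t_k$ that is not close. It exists because some index is active. The *scale* of the step is the number $\rho\in\{h,2h,4h,\dots\}$ with $\rho\le b-y<2\rho$. There are $O(\log K)$ scales.

Fix $\rho$ and cover the range of $b$ by $O(Kh/\rho)$ disjoint windows $[b_-,b_-+\rho/4)$. Let $S$ be the set of remaining steps of scale $\rho$ in one window. Put
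$$z=b_--\rho/4,\qquad H_k=G_k(z).$$
At a step of $S$ we have $y<z$ and $z-a\ge\ell/2$. Every index that is not close has $t_k\le y$, and hence $G_k(y)\ge H_k$. Every close index is inactive. So (B1) and (B3) give
$$\frac h\rho\sum_k\mu_kH_k\lesssim D\le2\sum_{k\text{ active}}\mu_k\gamma_k. \tag{B6}$$
We now bound $|S|$ in two ways.

**Step 5: a bound from the convexity of the weights.** We claim that the number $n$ of steps of $S$ with $b$ in an interval of length $d$ satisfies
$$n\lesssim\frac\rho h\Big(\log K+\sqrt{(d/h)\log K}\Big). \tag{B7}$$

Put $H_k^\circ=G_k^{[a,b_-]}(z)\le H_k$ and $R=128K$. An active index has $G_k(b_-)\le H_k$. By (1), it therefore satisfies
$$H_k^\circ\ge H_k\,F_k[z,b_-]/F_k[a,b_-]\ge H_k/R .$$
Moreover $\mu_k\asymp c_kb^k\min\{1/k,\ell/b\}\asymp\kappa_kb^k$, with numbers $\kappa_k$ that are fixed during the stage.

Number the $n$ steps in order. Let $u_j$ be the value of $\log b$ at step $j$, and define
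$$\phi_j(u)=\log\sum_k\kappa_k\min\{H_k(j),RH_k^\circ\}\,e^{ku},\qquad\phi(u)=\log\sum_k\kappa_kH_k^\circ e^{ku}.$$
These functions are convex, have slopes in $[0,K]$, and satisfy $\phi\le\phi_j\le\phi+\log R$.

For $j<n$, the active terms of $\phi_j$ are not truncated, and (1) gives $H_k(j)-H_k(j+1)\gtrsim\gamma_k$. No other term increases. Thus (B6) yields
$$\phi_j(u_j)-\phi_{j+1}(u_j)\gtrsim h/\rho .$$
For any $\sigma>0$, convexity gives
$$\phi_j'(u)\ge\frac{\phi_j(u)-\phi_j(u-\sigma)}\sigma\ge\phi'(u-\sigma)-\frac{\log R}\sigma .$$
Therefore
$$\begin{aligned}\sum_{j<n}\big[\phi_j(u_j)-\phi_{j+1}(u_j)\big]&=\phi_1(u_1)-\phi_n(u_n)-\sum_{j<n}\int_{u_{j+1}}^{u_j}\phi_{j+1}'\\&\le\log R+K\sigma+(u_1-u_n)\frac{\log R}\sigma .\end{aligned}$$
Since $u_1-u_n\lesssim d/(Kh)$, optimizing over $\sigma$ proves (B7).

**Step 6: a bound from the growth of the cuts.** Let $\rho\ge2h$, and let $\delta_S$ be the fall of $\log E$ over $S$. We claim that
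$$|S|\lesssim(K+\delta_S)\log K. \tag{B8}$$

Consider the last step of $S$, if there is one, at which some close index $k$ will be active at a later step of $S$. At all earlier steps of $S$ we have $t_k>b_--h>b-\rho$, so $k$ is close there too. By Lemma B.1, we may discard all these steps at a cost of $O((\log K+\delta_S)\log K)$.

Let $I_0=[a,b_0]$ be the cell at the first step that is left. Every index active at a later step of $S$ has $t_k(I_0)<z$, that is, $r_k(z)>\theta_k(I_0)$. At that later step, with $d=b_0-b$,
$$r_k(z)-\theta_k\ge\theta_k(I_0)-\theta_k=\frac1{F_k(I_0)}\int_b^{b_0}(r_k-\theta_k)\,dF_k\ge\frac d{2\ell_0}\big(r_k(b)-\theta_k\big).$$
Also $H_k\ge F_k[z,b]\,(r_k(z)-\theta_k)$ and $\gamma_k\le F_k[t,b]\,(r_k(b)-\theta_k)$. Hence every active index satisfies
$$\gamma_k\lesssim\frac{(b-t)\,\ell_0}{\rho d}H_k .$$
Substituting in (B6) gives $b-t\gtrsim d/K$. Each step thus multiplies $d$ by at least $1+c/K$, so $O(K\log K)$ steps have $h\le d\le\rho$. By (B7), $O(K\log K)$ steps have $d<h$. This proves (B8).

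**Step 7: summation.** Write $q=\rho/h$ and sum over the $O(K/q)$ windows. The number of steps of scale $\rho$ is at most a constant times
$$\min\Big\{K\log K+K\sqrt{q\log K},\ \ \frac{K^2\log K}q+\delta\log K\Big\}.$$
Use the first bound for $q\le K^{2/3}(\log K)^{1/3}$ and the second for larger $q$, where $\rho\ge2h$ holds. Summing over dyadic $q$ gives (B5). ∎

### Proof of Theorem 4.1(ii)

For bounded $K$, the assertion follows from Proposition 4.3(i), which is proved independently below. We may therefore assume that $K$ is large.

**Step 1: a limit model.** For nondecreasing functions $g_1,\dots,g_{K-1}$ on $(0,\infty)$ and $0<t<b$, put
$$T(t,b)=\sum_k\Big(\frac tb\int_0^bg_k-\int_0^tg_k\Big)\frac{b\,(b^k-t^k)}{b-t}.$$
The $k$-th *limit candidate* is the point where $g_k$ crosses its mean over $[0,b]$. A term $(U/p)\,\mathbb I\{y>p\}$ in $g_k$ contributes
$$U\,(b^k-t^k)\min\Big\{1,\frac{t\,(b-p)_+}{p\,(b-t)}\Big\} \tag{B9}$$
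to $T(t,b)$.

Let $m=\lfloor(K/3)^{1/3}\rfloor$, $\lambda=e^{-2/m}$ and $N=\lfloor c_0m^3\rfloor$, where the universal constant $c_0$ is chosen below. Define a decreasing grid by $b_j=e^{-j/(mN)}$ for $0\le j\le N$, and $b_{j+N+1}=\lambda b_j$ for $j\in\mathbb Z$. The indices play three roles.

- *Carriers.* For $1\le i\le m$, put $k_i=2m^3-im^2$, $p_i=e^{-i/m^2}$, $U_i=e^{-i^2/2}$ and
$$g_{k_i}(y)=U_i\sum_{n\in\mathbb Z}\lambda^{n(K-k_i)}\Big(\frac1{p_i}\mathbb I\{y>\lambda^np_i\}+\frac4{m\lambda}\mathbb I\{y>\lambda^{n+1}\}\Big).$$
- *Witness.* Put $g_{K-1}(y)=\varsigma y$.
- *Pacers.* For every other index, including $k=1$, put $g_k(y)=\varsigma\sum_{j\in\mathbb Z}\omega^j\,\mathbb I\{y>b_j\}$.

Here $\omega,\varsigma>0$ are small. Each function satisfies $g_k(\lambda y)=\lambda^{\alpha_k}g_k(y)$. For carriers and the witness, $\alpha_k=K-k$. For pacers, $\alpha_k\ge K$ once $\omega$ is small.

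**Step 2: in $[0,b_j]$, the winner is $b_{j+1}$.** Let $0\le j\le N$ and $b=b_j$. We first locate the limit candidates.

The witness proposes $b/2$. For small $\omega$, the mean of a pacer lies strictly inside its jump at $b_{j+1}$, so it proposes $b_{j+1}$.

For a carrier, the terms with $n\ge1$ sum to at most $g_{k_i}(\lambda-)=O(U_ie^{-2m^2})$. The term $n=0$ has mean between $cU_i/m^2$ and $(1+o(1))U_i/m$. The jump at $\lambda$ exceeds $4U_i/m$. So the mean lies strictly inside that jump, and every carrier proposes $\lambda$.

Write $b=e^{-x/m^2}$, with $0\le x\le m$. Then
$$U_ib^{k_i}=We^{-(i-x)^2/2},\qquad\text{where } W=e^{x^2/2-2mx}.$$
If $t\le\lambda$, then $b-t\gtrsim1/m$, while $(b-p_i)_+\le(i-x)_+/m^2$. By (B9), the carriers contribute to $T(t,b)$ at most
$$\frac{CW}m\sum_i e^{-(i-x)^2/2}\,(1+|i-x|)\le\frac{C_1W}m,$$
where $C_1$ is universal and does not depend on $c_0$.

Suppose that $j<N$, and take $i=\lceil x+m/N\rceil\le m$. Then $p_i\le b_{j+1}$ and $|i-x|\le2$. This carrier alone contributes to $T(b_{j+1},b)$ at least
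$$e^{-2}W\big(1-e^{-k_i/(mN)}\big)\ge\frac W{2e^2c_0m}.$$
With $c_0=1/(4e^2C_1)$, this is twice the bound for the rival candidates $\lambda$ and $b/2$.

For $j=N$, the only candidates are $b_{N+1}=\lambda$ and $b/2$, and all $(b-p_i)_+$ vanish. By (B9), the carriers contribute at least $(3/m)\sum_iU_ib^{k_i}$ at $\lambda$, and $O(m^{-2})\sum_iU_ib^{k_i}$ at $b/2$.

Now choose $\varsigma$ so small that, for every $0\le j\le N$, the carriers' part of $T(b_{j+1},b_j)$ strictly exceeds the whole of $T(t,b_j)$ at each rival candidate $t$.

**Step 3: smoothing.** Step 2 involves finitely many strict inequalities. So there is a small $\beta>0$ such that the following hold, with a uniform margin, whenever $b$ is within a factor $e^\beta$ of some $b_j$ with $0\le j\le N$.

(a) If a carrier or pacer has limit candidate $p$ in $[0,b_j]$, then $g_k(pe^{-\beta})<b^{-1}\int_0^bg_k<g_k(pe^\beta)$.

(b) The last comparison of Step 2 remains true when both cut points are moved by a factor at most $e^{2\beta}$.

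We take $\beta$ small enough that the points $pe^{\pm\beta}$ are not jump points.

Let $\vartheta$ be a smooth nondecreasing function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Replace every indicator $\mathbb I\{y>p\}$ by $\vartheta(\zeta^{-1}\log(y/p))$, and add $\zeta y^{\alpha_k}$ to $g_k$. This preserves the scaling relations. The new functions are $C^1$ on $[0,\infty)$, with positive derivative on $(0,\infty)$. As $\zeta\to0$, they converge to the old ones at continuity points, boundedly on compact sets. Fix $\zeta$ so small that (a) and (b) persist.

**Step 4: the distributions.** Let $n_0$ be large. Choose $\tilde g_k\in C^1[0,1]$ with positive derivative on $(0,1]$, equal to $g_k$ on a neighbourhood of $[0,\lambda^{n_0}]$, and such that $\int_0^1\tilde g_k=g_k(\lambda^{n_0})$. This is possible because $\int_{\lambda^{n_0}}^1(\tilde g_k-g_k(\lambda^{n_0}))$ can be given any positive value.

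With $a_k=(k+1)!\,(K-1-k)!$, define probability densities by
$$f_1\equiv1,\qquad f_{k+1}\propto f_k\,(1+\nu a_k\tilde g_k).$$
This family is smooth, and $f_k=1+O(\nu)$. In this step, the constants in $O(\cdot)$ may depend on the parameters already fixed, but not on $n$.

Consider a cell $[0,\lambda^nb]$ on which $\tilde g_k=g_k$, with $n\ge n_0$ and $b$ as in Step 3. The $k$-th candidate is the point where $g_k$ crosses its $F_k$-mean. After the substitution $y\mapsto\lambda^ny$ and division by $\lambda^{n\alpha_k}$, this mean differs from the Lebesgue mean by $O(\nu)$.

Whatever the rest of the partition, the weights of Lemma A.1 satisfy, on this cell,
$$\Psi_k(y)=(1+O(\nu))\,\frac{y^{k-1}(1-y)^{K-1-k}}{(k-1)!\,(K-1-k)!}.$$
Moreover,
$$\int_0^b\tau_t(y)\,y^{k-1}dy=\frac{b\,(b^k-t^k)}{k(k+1)(b-t)} .$$
Consider the VUS increment at $\lambda^nt$, divided by $\nu\lambda^{n(K+1)}$. It equals $T(t,b)$, with the pacers' terms multiplied by factors at most one, plus an error. This error is uniformly as small as we wish if we take $n_0$ large and then $\nu$ small.

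By (a) and (b), a cell whose right endpoint is within a factor $e^\beta$ of a grid point is therefore cut within a factor $e^\beta$ of the next grid point.

The extended tournament behaves in the same way. After rescaling and an affine normalization, $f_l/f_k$ converges as $n\to\infty$, uniformly on $[0,2]$ and in $\nu\le1$, to the function $g_i$ with the smallest exponent among $k\le i<l$. (Only pacers share an exponent, and they are identical.) For large $n_0$, each additional candidate thus lies in one of the neighbourhoods already considered.

At the root, all candidates tend to $\lambda^{n_0}$ as $\nu\to0$, which starts the induction. The lowest cell at depth $J$ is therefore $[0,b]$ with $b\ge c_F\lambda^{J/(N+1)}$. The witness gives $e_{K-1}([0,b])\ge c_Fb^2$. By Lemma 2.1,
$$d_\infty(s_J,s^*)\ge c_F\exp\Big(-\frac{4J}{m(N+1)}\Big)\ge c_F\exp(-CJ/K^{4/3}).\qquad∎$$

### Proof of Theorem 4.2

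Put $x_k=F_k[a,t]/F_k(I)$. Expanding (2) and dividing by $F_1(I)F_3(I)$ gives $F_2(I)/6+A(t)+B(t)$, where
$$A=\tfrac12(1-F_2(I))\,x_1(1-x_3),\qquad B=\tfrac16F_2(I)\big[(x_1-x_2)(2-x_3)+(x_2-x_3)(1+x_1)\big].$$
Since $x_k-x_{k+1}=G_k^I(t)/F_{k+1}(I)$, we have on $\mathcal S$
$$A\asymp(1-F_2(I))\,\frac{\operatorname{dist}(t,\partial I)}{|I|},\qquad B\asymp G_1^I(t)+G_2^I(t).$$

*Upper bound.* Let a leaf have $e_k=\varepsilon$. Since $r_k$ is Lipschitz, every ancestor $I$ satisfies $\varepsilon\le e_k(I)\lesssim\operatorname{dist}(t_k,\partial I)^2$.

If the winner has $A\ge B$, then $2A(t)\ge A(t_k)$, and the cell loses a length at least $c\sqrt\varepsilon$. This happens $O(\varepsilon^{-1/2})$ times.

Otherwise $2B(t)\ge\max_iB(t_i)$, so $G_1^I(t)+G_2^I(t)\gtrsim e_1(I)+e_2(I)$. By (1), the integral $\int_I(G_1^I+G_2^I)$ then contracts by a universal factor. This integral never increases and lies between $c\varepsilon^2$ and $C$, so the second case occurs $O(1+\log(1/\varepsilon))$ times.

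Hence $\varepsilon\lesssim J^{-2}$. Lemma 2.1 bounds $d_\infty$ and the vertical distance, and the latter dominates $d_1$.

*Lower bound.* Both $e(s_J)$ and $d_1(s_J,s^*)$ decrease with $J$, so we may assume that $J$ is large. Let $w=1/(12J)$, and let $\kappa>e$ solve $(\log\kappa)/\kappa=2w$. Take
$$f_1=1-g_1,\qquad f_2=1,\qquad f_3=1+g_2,$$
where $g_k(1-y)=-g_k(y)$ and, on $[0,1/2]$,
$$g_1'(y)=e^{\kappa(y-1/2)},\qquad g_2'(y)=\tfrac12(1-y/w)_++w^3 .$$
Then $g_k=O(w)$ and $F\in\mathcal S$. The candidate $t_k$ is the point where $g_k$ crosses its Lebesgue mean over the cell. At the root, both candidates equal $1/2$.

In a cell $[0,b]$ with $1/4\le b\le1/2$, direct integration gives
$$b-t_1=\frac1\kappa\log\frac{\kappa b}{1-e^{-\kappa b}}=(2+o(1))w,\qquad t_2<w,\qquad G_2(w)=\frac{w^2}{12}-O(w^3).$$
It follows that $A(t_1)-A(t_2)\ge(1-o(1))(1-b)w/(2b)$, while $B=O(w^2)$ at both candidates. So $t_1$ wins.

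The lowest leaf at depth $J$ thus has $b\ge1/2-3wJ=1/4$, and $e(s_J)\gtrsim w^2$. By Lemma A.1, cutting this leaf at $w$ would increase the VUS by at least $cw^2$. Hence $d_1\gtrsim w^2$ as well. ∎

### Proof of Proposition 4.3

*(i)* Choose $\lambda$ with $\sqrt q<\lambda<(\sqrt5-1)/2$, so that $\lambda(1+\lambda)<1$. For $\alpha>1$ close to $1$, we have $\lambda^{1+\alpha}\ge q$ and
$$v:=\lambda^\alpha\,\frac{1-\lambda^{1+\alpha}}{1-\lambda}\in(\lambda^\alpha,1).$$
Take a smooth $g$ on $[\lambda,1]$ with positive derivative and mean $v$, equal to $y^\alpha$ near both endpoints. Extend it by $g(\lambda y)=\lambda^\alpha g(y)$. Then $g\in C^1[0,1]$ and
$$\int_0^1g=\frac{(1-\lambda)v}{1-\lambda^{1+\alpha}}=\lambda^\alpha=g(\lambda).$$

Put $f_k=1+\frac k{2K}(g-\lambda^\alpha)$. For $k<l$, the ratio $f_l/f_k$ is a strictly increasing function of $g$, and $F_l(I)/F_k(I)$ is the same function of the mean of $g$ over $I$. All candidates therefore coincide with the point where $g$ crosses its mean. By scaling, the lowest cell at depth $J$ is $[0,\lambda^J]$, and its chord error is at least $c_F\lambda^{(1+\alpha)J}$. Apply Lemma 2.1.

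*(ii)* Repeat Steps 1 and 2 of the proof of Theorem 4.1(i), with $\Psi_k=\bar f_k$ and $\psi_k=f_k$. The gains now sum to at most $K-1$, so the mesh still tends to zero. Every step beyond depth $J_0$ is flat, and (B2) improves to $c_F\varepsilon^2\le E\le C_F$. Hence $J\le C\log(1/\varepsilon)+O_F(1)$, and Lemma 2.1 concludes. ∎

## References

Clémençon, S., and Robbiano, S. (2015), "The TreeRank Tournament algorithm for multipartite ranking," *Journal of Nonparametric Statistics*, 27, 107–126. Statement numbers refer to the authors' manuscript.

Clémençon, S., Robbiano, S., and Vayatis, N. (2013), "Ranking data with ordinal labels: optimality and pairwise aggregation," *Machine Learning*, 91, 67–104.

Clémençon, S., and Vayatis, N. (2009), "Tree-based ranking methods," *IEEE Transactions on Information Theory*, 55, 4316–4336.

Clémençon, S., and Vogel, R. (2019), "On tree-based methods for similarity learning," arXiv:1906.09243.

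Daskalakis, C., Diakonikolas, I., and Yannakakis, M. (2016), "How good is the Chord algorithm?," *SIAM Journal on Computing*, 45, 811–858.

Rote, G. (1992), "The convergence rate of the Sandwich algorithm for approximating convex functions," *Computing*, 48, 337–361.

Scurfield, B. (1996), "Multiple-event forced-choice tasks in the theory of signal detectability," *Journal of Mathematical Psychology*, 40, 253–269.
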